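# Algorithmic Achievability under the Multi-Index Model: A Short Proof via Reserved Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** In high dimension, a non-convex empirical risk can have many near-optima, and efficient algorithms are believed to reach only some of them. For Gaussian multi-index data, Montanari and Zhou (2026) showed that a two-stage approximate message passing (AMP) algorithm realizes an explicit family of joint laws of labels and fitted projections.

We give a short, self-contained proof of their theorem. The idea is to reserve a vanishing fraction of the samples. In the first stage these samples repeat their initial message, and convergence follows from the Gaussian Poincaré inequality, even in the critical case. In the second stage they absorb the unused variance. The algorithm is then linear on the parameter side, and its state evolution has a short direct proof. We also show that one convention in the original statement must be amended.

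## 1 Introduction

Consider fitting a model that sees $d$-dimensional data through an $m$-dimensional projection $\mathbf W$. The training error depends only on the empirical law of the labels and projected samples. The test error depends only on the overlap of $\mathbf W$ with the true parameters. This leads to the following question.

> **Q.** *Which empirical laws, and which overlaps, can an efficient algorithm produce?*

The main theorem of Montanari and Zhou [MZ26, Section 3.2] gives an inner bound, which they expect to be tight. This paper gives a simpler proof of it.

### 1.1 Technical setting

**Assumption 1.** The pairs $(\mathbf x_i,y_i)_{i\le n}$ are i.i.d., with $\mathbf x_i\sim\mathsf N(0,I_d)$ and $y_i=\varphi(\mathbf W_*^\top\mathbf x_i,\varepsilon_i)$. The unknown matrix $\mathbf W_*\in\mathbb R^{d\times k}$ has orthonormal columns, $\varphi$ is Borel, $\varepsilon_i$ is independent of $\mathbf x_i$, and $y_i$ is sub-Gaussian. We keep $k$, $m$, $\varphi$ and the law of $\varepsilon_i$ fixed, and let $n/d\to\alpha\in(0,\infty)$.

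Let $\mathbf X$ have rows $\mathbf x_i^\top$, and let $(G,Y)$ have the law of $(\mathbf W_*^\top\mathbf x_1,y_1)$. For $\mathbf W\in\mathbb R^{d\times m}$ put
$$\hat P_{\mathbf W}=\frac1n\sum_{i=1}^n\delta_{(y_i,\mathbf W^\top\mathbf x_i)} .$$

### 1.2 Connection with earlier work

Incremental AMP was introduced in [Mon19, EMS21], following Subag [Sub21]. It was combined with an initial fixed-point stage in [ES22, Sel21], and applied to projection pursuit without labels in [MZ24]. For unlabeled data and $m=1$, Huang, Sellke and Sun [HSS26] characterize all Lipschitz algorithms, using a different incremental construction.

We keep the architecture of [MZ26]: a Bayes AMP initialization (see also [CMW20]), a fixed-point iteration, and orthogonal martingale increments that approximate a stochastic integral.

The analysis of the fixed-point iteration through the correlation of successive iterates goes back to Bolthausen [Bol14]. The closest result to our Lemma 3 is due to Çakmak, Lu and Opper [ÇLO24]. They obtain the same kind of one-step bound for a smooth nonlinearity and an initialization with independent noise, and deduce convergence under strict stability. AMP with partial updates appears in [RNR24], as a way to save computation.

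State evolution is due to [Bol14, BM11, JM13]. Our proof of the case we need uses their conditioning technique, in the coupling form of Reeves [Ree25]; see also [Lu21].

### 1.3 Summary of the approach and paper organization

The original proof occupies Section 7 and Appendices B.3 and E of [MZ26]. It also imports state evolution, and refers to [MZ24] for the continuum limit. We reserve each sample independently with a small probability $\delta$. What happens to these samples is invisible in the weak limit as $\delta\to0$, and this allows three simplifications.

**First stage.** The original argument proves that a matrix correlation map is monotone and convex, and then that its fixed point is unique. It takes the stability inequality to be strict and the initial correlation to be positive semidefinite. We freeze the messages of the reserved samples. This leaves the fixed point unchanged and gains a factor $1-\delta$. One application of the Poincaré inequality then gives geometric convergence, without either reduction.

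**Second stage.** The original construction uses a second family of nonlinearities, acting in dimension $d$, with its own moment and orthogonality conditions. We place the unused variance on the reserved samples, and this family disappears.

**State evolution.** The $d$-dimensional iterates are now linear combinations of finitely many orthonormal vectors. Gram–Schmidt orthogonalization describes them directly, with no smoothness of $\varphi$ and no nondegeneracy condition.

Section 2 states the theorem and Section 3 proves it. Appendix A compares our hypothesis with that of [MZ26]. Appendix B proves state evolution and treats a degenerate case. Only textbook facts are used without proof.

### 1.4 Notation

Arrays whose size grows with $n$ are in boldface. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_n=n^{-1/2}\|\cdot\|$, and $A^+$ for the pseudoinverse. The distance $\mathsf d(P,P')$ is the supremum of $|\int h\,\mathrm dP-\int h\,\mathrm dP'|$ over 1-Lipschitz $h$ with $|h|\le1$. It metrizes weak convergence.

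## 2 Main result: Algorithmic achievability

### 2.1 Description of the algorithm

Give each sample an independent copy $\omega_i$ of an auxiliary random vector $\omega$ with finite moments of all orders. Call a function *regular* if it is $C^1$ and both it and its gradient grow at most linearly. Given regular vector-valued functions $F_t(y,\omega,v^1,\dots,v^{t-1})$, applied row by row, AMP computes
$$
\begin{aligned}
\mathbf F^t&=F_t(\mathbf y,\boldsymbol\omega,\mathbf V^1,\dots,\mathbf V^{t-1}),\\
\mathbf W^t&=\frac1n\mathbf X^\top\mathbf F^t-\sum_{s<t}\mathbf W^sK_{t,s}^\top,\qquad
\mathbf V^t=\mathbf X\mathbf W^t-\frac dn\mathbf F^t .
\end{aligned}\tag{1}
$$
Here $K_{t,s}$ is the average of $\partial F_t/\partial v^s$ over the rows. Up to scaling and indexing, this is the iteration of [MZ26, Section 7.1] with identity maps in dimension $d$.

The first stage finds an approximate fixed point. The second starts from fresh noise, and continues with $F_t$ equal to a matrix function of $(y,\omega,v^{\le t-2})$ times $v^{t-1}$. Let $\mathbf W$ be the last iterate of the first stage plus a linear combination of those of the second. The output is $\hat{\mathbf W}=\mathbf W(\mathbf W^\top\mathbf W)^{-1/2}$.

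**Remark 1.** In [MZ26], a first-stage nonlinearity reads only the latest iterate. Ours also reads one earlier iterate. It takes their form if extra columns are carried along and dropped at the end. Indeed, by (1), the stacked arrays $(\mathbf W^1,\dots,\mathbf W^t,0,\dots,0)$ and $(\mathbf V^1,\dots,\mathbf V^t,0,\dots,0)$ follow the memoryless iteration with nonlinearity $(F_1,\dots,F_t,0,\dots,0)$.

### 2.2 The achievability theorem

For a $k\times k$ matrix $\Gamma\succeq0$, let $N_\Gamma\sim\mathsf N(0,\Gamma)$ be independent of $(G,Y)$, and set
$$V_\Gamma=\Gamma G+N_\Gamma,\qquad s_\Gamma=\mathbb E[G-N_\Gamma\mid V_\Gamma,Y],\qquad\Lambda(\Gamma)=\alpha\,\mathbb E[s_\Gamma s_\Gamma^\top].$$
This is the Bayes AMP map of [MZ26], with the observation multiplied by $\Gamma^{1/2}$, which discards only independent noise. Let $\Gamma_0=0$ and $\Gamma_{\ell+1}=\Lambda(\Gamma_\ell)$.

Fix $R\in\mathbb R^{k\times m}$ and $Q$ with $R^\top R\preceq Q\preceq I_m$. Put
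$$\Sigma=Q-R^\top R,\qquad Z=R^\top G+N,$$
where $N\sim\mathsf N(0,\Sigma)$ is independent of $(G,Y)$.

**Definition 1.** The pair $(R,Q)$ is *reachable* if there are $R^{(\ell)}\to R$ and positive definite $\Sigma^{(\ell)}\to\Sigma$ such that, for all large $\ell$,
$$R^{(\ell)}(\Sigma^{(\ell)})^{-1}R^{(\ell)\top}\preceq\Gamma_\ell .\tag{2}$$

The region $A_{\rm Bayes}$ of [MZ26] is defined by $R\Sigma^{-1}R^\top\preceq\Gamma_{\rm Bayes}$, where $\Gamma_{\rm Bayes}$ is the least fixed point of $\Lambda$. Equivalently, $R=\Gamma_{\rm Bayes}^{1/2}C\Sigma^{1/2}$ with $\|C\|_{\rm op}\le1$, a form that also makes sense for singular $\Sigma$. If $\Lambda$ has no fixed point, their convention is to drop the constraint.

**Lemma 1.** *Every pair in $A_{\rm Bayes}$ is reachable if $\Lambda$ has a fixed point, or if $\lambda_{\min}(\Gamma_\ell)\to\infty$. For $k=1$, one of these alternatives always holds.*

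In the remaining case, $\Gamma_\ell$ diverges in some directions only. Dropping the constraint can then make the theorem false, as we show in Appendix A.2. Reachability is the appropriate replacement, since the first stage of [MZ26] also produces only pairs that satisfy (2) for some $\ell$.

**Definition 2.** Let $F:\mathbb R^m\times\mathbb R\to\mathbb R^m$ be Lipschitz, and let $J=\partial_zF(Z,Y)$. (If $\Sigma$ is singular, $J$ is assumed to exist almost surely.) We call $F$ an *$(R,Q)$-contraction* if
$$\mathbb E[F(Z,Y)G^\top]=(I_m+\mathbb EJ)R^\top,\qquad\mathbb E[F(Z,Y)F(Z,Y)^\top]=\alpha\Sigma,\tag{3}$$
and, for some $S\succ0$,
$$\mathbb E[J^\top SJ]\preceq\alpha S.\tag{4}$$

The first equation in (3) is the condition $\mathbb E[\partial F/\partial G]=R^\top$ of [MZ26], integrated by parts so that $\varphi$ need not be differentiable. Stein's lemma gives $\mathbb E[F(Z,Y)N^\top]=\mathbb E[J]\Sigma$. For invertible $\Sigma$, that equation therefore reads
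$$R=\mathbb E\big[(G-R\Sigma^{-1}N)F(Z,Y)^\top\big].\tag{5}$$

**Theorem 1** (Montanari–Zhou). *Under Assumption 1, let $(R,Q)$ be reachable and let $F$ be an $(R,Q)$-contraction. Let $B$ be a standard Brownian motion in $\mathbb R^m$, independent of $(Z,Y)$. Let $Q(\cdot)\in L^2([0,1];\mathbb R^{m\times m})$, and let $\Phi$ be an $m\times m$ matrix process, progressively measurable for $\mathcal F_t=\sigma(Z,Y,(B_s)_{s\le t})$, such that*
$$\int_0^1Q(t)Q(t)^\top\mathrm dt=I_m-Q,\qquad\mathbb E[\Phi_t\Phi_t^\top]\preceq I_m/\alpha\quad\text{for all }t.$$
*Define*
$$U=Z+\frac1\alpha F(Z,Y)+\int_0^1Q(t)(I_m+\Phi_t)\,\mathrm dB_t .$$
*Then a polynomial-time two-stage AMP algorithm outputs $\hat{\mathbf W}$ with orthonormal columns such that, almost surely:*

*(a) $\mathbf W_*^\top\hat{\mathbf W}\to R$;*

*(b) $\hat P_{\hat{\mathbf W}}\to\mathrm{Law}(Y,U)$ weakly. That is, $\frac1n\sum_ih(y_i,\hat{\mathbf W}^\top\mathbf x_i)\to\mathbb E\,h(Y,U)$ for all bounded continuous $h$.*

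Any prescribed accuracy is attained in a number of iterations independent of $n$. The exact limits are obtained by letting this number grow slowly.

## 3 Two-stage AMP with reserved samples: Proof of Theorem 1

### 3.1 State evolution

We design the algorithm in a finite-dimensional model of a single row. Suppose we have *fields* $V_s=R_s^\top G+N_s$, $s<t$, where the $N_s$ are centered, jointly Gaussian, and independent of $(G,Y,\omega)$. Write $\Sigma_s=\mathrm{Cov}(N_s)$.

A *message* is a Borel function $f$ of $(Y,\omega,V_{<t})$ with finite moments of all orders. Write its linear regression on $G$ and the fields as
$$\mathsf Pf=r(f)^\top G+\sum_{s<t}K_sV_s .$$
Sending a message $f_t$ creates the next field:
$$V_t=r(f_t)^\top G+N_t,\qquad\mathbb E[N_sN_t^\top]=\frac1\alpha\mathbb E[f_sf_t^\top]\quad(s\le t).\tag{6}$$
A finite sequence $(f_t,V_t)$ built in this way is a *scheme*. We record three facts.

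(i) Fields on which $f$ does not depend can be left out of the regression. Their residuals, given $G$ and the fields on which $f$ does depend, are independent of $f$.

(ii) The coefficient $r(f)$ is unique, and hence linear in $f$. Assume this at time $t$. If $\sum_{s\le t}c_s^\top V_s$ is a linear function of $G$, then $\sum c_s^\top N_s=0$. By (6), $\sum c_s^\top f_s=0$, and so $\sum R_sc_s=0$. The span of the fields thus meets that of $G$ only at zero, which gives uniqueness at time $t+1$.

(iii) If $f$ depends on no field other than $V_s$, and $R_s=A\Sigma_s$, then
$$r(f)=\mathbb E[(G-AN_s)f^\top].\tag{7}$$
Indeed, $G-AN_s$ is linear in $(G,V_s)$, is uncorrelated with $V_s$, and has covariance $I_k$ with $G$.

The following proposition, proved in Appendix B.1, turns any scheme into an algorithm.

**Proposition 1.** *Fix a scheme and matrices $A_t$ with $m$ rows. Put $V=\sum A_tV_t$ and $f=\sum A_tf_t$. For each $\eta>0$ there are regular $F_t$ such that $\mathbf W=\sum\mathbf W^tA_t^\top$ satisfies*
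$$\big\|\mathbf W^\top\mathbf W-\mathbb E[VV^\top]\big\|+\big\|\mathbf W_*^\top\mathbf W-\mathbb E[GV^\top]\big\|+\mathsf d\big(\hat P_{\mathbf W},\mathrm{Law}(Y,V+f/\alpha)\big)\le\eta ,$$
*outside events whose probabilities are summable in $n$. Each $F_t$ can be taken from any family of regular functions that approximates $f_t$ arbitrarily well in $L^2$.*

From now on $\omega=(b,\omega',\omega'')$ has independent components, with $b\sim\mathrm{Bernoulli}(\delta)$, $\delta\in(0,1)$, and $\omega',\omega''\sim\mathsf N(0,I_m)$. A sample is *reserved* if $b=1$.

### 3.2 First stage: Fixed-point AMP with frozen messages

**Lemma 2.** *Under (2), some scheme ends with a message $f_0$, not depending on $(b,\omega'')$, such that $r(f_0)=R^{(\ell)}$ and $\mathbb E[f_0f_0^\top]=\alpha\Sigma^{(\ell)}$.*

*Proof.* Given a field of the form $V_\Gamma$, take the message $g=\alpha s_\Gamma$. By (7) with $A=I_k$,
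$$r(g)=\alpha^{-1}\mathbb E[gg^\top]=\Lambda(\Gamma).$$
So $g$ creates a field of the form $V_{\Lambda(\Gamma)}$. Starting from the zero field, the $\ell$-th such message has $r(g)=\alpha^{-1}\mathbb E[gg^\top]=\Gamma_\ell$.

By Schur complements, (2) implies that $L=\Gamma_\ell^+R^{(\ell)}$ satisfies $\Gamma_\ell L=R^{(\ell)}$ and $L^\top\Gamma_\ell L\preceq\Sigma^{(\ell)}$. In place of this last $g$, send
$$f_0=L^\top g+\sqrt\alpha\,(\Sigma^{(\ell)}-L^\top\Gamma_\ell L)^{1/2}\omega' .\qquad\square$$

Shift time so that $f_0$ creates $V_0$, and continue with
$$f_t=(1-b)\,F(V_{t-1},Y)+b\,f_0,\qquad1\le t\le T.\tag{8}$$
We take $\Sigma\succ0$ here. For singular $\Sigma$, the next lemma holds after a vanishing term is added to (8); see Appendix B.2.

**Lemma 3.** *Fix $\delta$ and $T$. As $\ell\to\infty$, we have $(R_T,\Sigma_T)\to(R,\Sigma)$ and*
$$\limsup_{\ell\to\infty}\,\mathbb E\big[(1-b)\|f_T-F(V_T,Y)\|^2\big]\le C_0(1-\delta)^T,$$
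*where $C_0$ depends only on $F$, $S$ and $\Sigma$.*

*Proof.* The bit $b$ is independent of the other variables in (8), and $b(1-b)=0$. Hence, for $s,t\ge1$,
$$
\begin{aligned}
R_t&=(1-\delta)\,r\big(F(V_{t-1},Y)\big)+\delta R^{(\ell)},\\
\mathbb E[N_sN_t^\top]&=\frac{1-\delta}\alpha\,\mathbb E\big[F(V_{s-1},Y)F(V_{t-1},Y)^\top\big]+\delta\Sigma^{(\ell)} .
\end{aligned}\tag{9}
$$
By (7), the first terms in the updates of $R_t$ and $\Sigma_t$ are continuous functions of $(R_{t-1},\Sigma_{t-1})$ near $(R,\Sigma)$. So (3), (5) and induction give $(R_t,\Sigma_t)\to(R,\Sigma)$.

Pass to a subsequence that attains the limsup and along which the covariance of $(N_0,\dots,N_T)$ converges. It suffices to treat the limit. There $V_t=R^\top G+N_t$ and $\Sigma_t=\Sigma$, and the second line of (9) holds with $\Sigma$ in place of $\Sigma^{(\ell)}$.

We claim that, for $1\le t\le T$,
$$(N_{t-1},N_t)\overset{d}{=}(M+H,\;M+H'),$$
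where $M$ is a centered Gaussian vector independent of the centered Gaussian pair $(H,H')$, and $H$ and $H'$ have the same covariance $D_t$, with
$$\mathrm{Tr}(SD_t)\le(1-\delta)^{t-1}\,\mathrm{Tr}(S\Sigma).$$
No condition is imposed on the correlation of $H$ with $H'$. Thus $M=0$ works for $t=1$.

Assume the claim for $t$, and realize $(M,H,H')$ independently of $(G,Y)$. Given $(G,Y,M)$, the vectors $F(V_{t-1},Y)$ and $F(V_t,Y)$ have the same law. Write them as $\bar F+\Delta$ and $\bar F+\Delta'$, where $\bar F$ is their common conditional mean. Both $\Delta$ and $\Delta'$ are orthogonal to $\bar F$. So, by (9), the pair $(N_t,N_{t+1})$ again has the stated form, with

- a common part of covariance $\frac{1-\delta}\alpha\mathbb E[\bar F\bar F^\top]+\delta\Sigma$;
- a remaining pair whose joint covariance is $\frac{1-\delta}\alpha$ times that of $(\Delta,\Delta')$.

The Gaussian Poincaré inequality [BLM13, Theorem 3.20] states that $\mathrm{Var}\,g(H)\le\mathbb E\langle\nabla g(H),D_t\nabla g(H)\rangle$ for Lipschitz $g$. Apply it, given $(G,Y,M)$, to each coordinate of $S^{1/2}F(R^\top G+M+H,Y)$. With (4), this gives
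$$\mathrm{Tr}(SD_{t+1})=\frac{1-\delta}\alpha\,\mathbb E\|S^{1/2}\Delta\|^2\le\frac{1-\delta}\alpha\,\mathrm{Tr}\big(\mathbb E[J^\top SJ]\,D_t\big)\le(1-\delta)\,\mathrm{Tr}(SD_t),$$
which proves the claim.

Consequently $\mathbb E\|S^{1/2}(V_T-V_{T-1})\|^2\le4(1-\delta)^{T-1}\mathrm{Tr}(S\Sigma)$. The lemma follows because $F$ is Lipschitz and $f_T=F(V_{T-1},Y)$ on $\{b=0\}$. $\square$

### 3.3 Second stage: Incremental AMP with surplus variance

We first discretize $U$. Let $\xi_1,\dots,\xi_{p+1}$ be i.i.d. $\mathsf N(0,I_m)$ vectors, independent of $(Z,Y)$. For matrices $Q_j$ and matrix-valued functions $\phi_j$, put
$$u(z,y,\xi)=z+\frac1\alpha F(z,y)+\sum_{j=1}^pQ_j\big(\xi_{j+1}+\phi_j(z,y,\xi_{<j})\,\xi_j\big).$$

**Lemma 4.** *For each $\eta>0$ there are $p$, matrices $Q_j$, and bounded continuous $\phi_j$ such that $\mathbb E[\phi_j\phi_j^\top]\preceq I_m/\alpha$ at the argument $(Z,Y,\xi_{<j})$, and*
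$$\Big\|Q+\sum_jQ_jQ_j^\top-I_m\Big\|\le\eta,\qquad\mathsf d\big(\mathrm{Law}(Y,u(Z,Y,\xi)),\mathrm{Law}(Y,U)\big)\le\eta .$$

*Proof.* Extend $B$ past time 1, and extend deterministic functions on $[0,1]$ by zero. For $p$ a power of two, let $\mathcal I_j=((j-1)/p,j/p]$ and
$$\xi_j=\sqrt p\int_{\mathcal I_j}\mathrm dB_t,\qquad Q_j=\sqrt p\int_{\mathcal I_j}Q(t)\,\mathrm dt,\qquad\phi_j=p\int_{\mathcal I_j}\mathbb E[\Phi_t\mid Z,Y,\xi_{<j}]\,\mathrm dt .$$
Jensen's inequality gives $\mathbb E[\phi_j\phi_j^\top]\preceq I_m/\alpha$.

Let $Q^{(p)}$ and $\Phi^{(p)}$ equal $\sqrt p\,Q_j$ and $\phi_j$ on $\mathcal I_j$. These are the orthogonal projections of $Q(\cdot)$ and $\Phi$ onto increasing subspaces of $L^2(\mathrm dt)$ and $L^2(\mathrm dt\otimes\mathbb P)$. They converge to $Q(\cdot)$ and $\Phi$. Indeed, adapted dyadic step processes are dense among square-integrable progressive ones [KS91, Section 3.2], and for dyadic $s$, $\mathcal F_s$ is generated by $(Z,Y)$ and the dyadic increments of $B$ up to time $s$. In particular $\sum_jQ_jQ_j^\top\to I_m-Q$.

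The sum in the definition of $u$ equals
$$\int\big(Q^{(p)}(t-1/p)+Q^{(p)}(t)\Phi^{(p)}_t\big)\,\mathrm dB_t .$$
The first integrand tends to $Q(\cdot)$ in $L^2$, by continuity of translations. For the second,
$$\int\mathbb E\|Q^{(p)}\Phi^{(p)}-Q\Phi\|^2\,\mathrm dt\le\frac2\alpha\int\|Q^{(p)}-Q\|^2\,\mathrm dt+2\int\|Q(t)\|^2\,\mathbb E\|\Phi^{(p)}_t-\Phi_t\|^2\,\mathrm dt .$$
This tends to zero, since the last expectation is at most $4m/\alpha$ and tends to zero in measure. By the Itô isometry, $u(Z,Y,\xi)\to U$ in $L^2$.

Finally, fix a large $p$. Approximate each $\phi_j$ in $L^2$ by a bounded continuous function, and shrink it slightly to restore the second-moment constraint. $\square$

We now produce the $\xi_j$ as fields. Evaluate $\phi_j$ at $(V_T,Y,\xi_{<j})$, with $\xi$ independent of $(V_T,Y)$. By Lemma 3 and bounded continuity, $(1-\delta)\mathbb E[\phi_j\phi_j^\top]\prec I_m/\alpha$ for large $\ell$. So there are deterministic matrices $C_j$ such that
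$$\hat\phi_j=(1-b)\,\phi_j(V_T,Y,\xi_{<j})+b\,C_j\qquad\text{satisfies}\qquad\mathbb E[\hat\phi_j\hat\phi_j^\top]=I_m/\alpha .$$
Extend the scheme, now writing $\xi_j$ for the field $V_{T+j}$, by
$$f_{T+1}=\sqrt\alpha\,\omega'',\qquad f_{T+j+1}=\alpha\,\hat\phi_j\,\xi_j\quad(1\le j\le p).\tag{10}$$

**Lemma 5.** *Each $\xi_j$ is $\mathsf N(0,I_m)$ and is independent of $(G,Y,\omega)$ and all earlier fields.*

*Proof.* By (6), it suffices to check that $f_{T+j}$ has second moment $\alpha I_m$, is orthogonal to all earlier messages, and has $r(f_{T+j})=0$. This is clear for $j=1$.

Assume the conclusion for $\xi_1,\dots,\xi_j$. Then $\alpha\hat\phi_j\xi_j$ has second moment $\alpha I_m$. It has mean zero given $(G,Y,\omega)$ and the fields before $\xi_j$. Hence it is orthogonal to all earlier messages, and its regression involves $\xi_j$ alone. $\square$

### 3.4 Putting the two stages together

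Fix $\eta\in(0,1)$ and apply Lemma 4. Set $\delta=\eta$, and choose $T$ with $C_0(1-\delta)^T\le\eta^2$. In the scheme given by Lemma 2, (8) and (10), take
$$V=V_T+\sum_{j=1}^pQ_j\xi_{j+1},\qquad f=f_T+\sum_{j=1}^pQ_jf_{T+j+1}.$$
By Lemmas 3 and 5, as $\ell\to\infty$,
$$\mathbb E[GV^\top]\to R,\qquad\mathbb E[VV^\top]\to Q+\sum_jQ_jQ_j^\top,$$
and $(V_T,Y,\xi)$ converges in law to $(Z,Y,\xi)$. On $\{b=0\}$,
$$V+f/\alpha=u(V_T,Y,\xi)+\big(f_T-F(V_T,Y)\big)/\alpha .$$
Since $u$ is continuous, Lemmas 3 and 4 give
$$\limsup_{\ell\to\infty}\,\mathsf d\big(\mathrm{Law}(Y,V+f/\alpha),\mathrm{Law}(Y,U)\big)\le2\delta+\eta/\alpha+\eta .$$

Fix a large $\ell$ and apply Proposition 1. Trigonometric polynomials are regular, and they are dense in $L^2$ of any probability measure on a Euclidean space. We use them to approximate the messages up to time $T+1$ and the factors $\hat\phi_j$. This preserves the product form in (10), so the algorithm has the form described in Section 2.1.

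As $\eta$ was arbitrary, for each $i\ge1$ we obtain an algorithm $\mathcal A_i$, with a bounded number of iterations, whose error
$$\mathrm{err}_n=\|\mathbf W^\top\mathbf W-I_m\|+\|\mathbf W_*^\top\mathbf W-R\|+\mathsf d\big(\hat P_{\mathbf W},\mathrm{Law}(Y,U)\big)$$
satisfies $\sum_n\mathbb P(\mathrm{err}_n>1/i)<\infty$. These probabilities do not depend on $\mathbf W_*$, because (1) is rotation equivariant.

Choose increasing $n_i$ such that the sum over $n\ge n_i$ is at most $2^{-i}$ and $n_i$ exceeds the size of the description of $\mathcal A_i$. Run $\mathcal A_i$ when $n_i\le n<n_{i+1}$. The running time is polynomial, and $\mathrm{err}_n\to0$ almost surely by the Borel–Cantelli lemma.

Finally, $(\mathbf W^\top\mathbf W)^{-1/2}\to I_m$, so (a) and (b) hold for $\hat{\mathbf W}$. For the finitely many $n$ at which $\mathbf W^\top\mathbf W$ is singular, output any matrix with orthonormal columns. This proves Theorem 1. $\square$

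## A Appendix for Section 2

### A.1 Proof of Lemma 1

*The map $\Lambda$ is monotone.* For $\Gamma\preceq\Gamma'$, obtain $N_{\Gamma'}$ by adding independent noise to $N_\Gamma$. The vector
$$V_\Gamma-\Gamma\Gamma'^+V_{\Gamma'}=N_\Gamma-\Gamma\Gamma'^+N_{\Gamma'}$$
is independent of $(G,Y,N_{\Gamma'})$. So conditioning also on $V_\Gamma$ does not change $s_{\Gamma'}$. The tower property gives $\mathbb E[s_{\Gamma'}\mid V_\Gamma,Y]=s_\Gamma$, and Jensen's inequality gives $\Lambda(\Gamma)\preceq\Lambda(\Gamma')$. Hence $\Gamma_\ell$ is nondecreasing and lies below every fixed point.

*A finite limit is a fixed point.* For $a\in\mathbb R^k$,
$$a^\top\Lambda(\Gamma)a=\alpha\sup_g\,\mathbb E\big[2a^\top(G-N_\Gamma)\,g(V_\Gamma,Y)-g(V_\Gamma,Y)^2\big],$$
with the supremum over bounded continuous $g$. This is lower semicontinuous in $\Gamma$. If $\Gamma_\ell\to\Gamma_\infty$, it follows that $\Lambda(\Gamma_\infty)\preceq\Gamma_\infty$, and monotonicity gives the reverse inequality.

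Thus either $\Gamma_\ell\to\Gamma_{\rm Bayes}$, or $\Gamma_\ell$ is unbounded and there is no fixed point. This proves the assertion about $k=1$.

If $R=\Gamma_{\rm Bayes}^{1/2}C\Sigma^{1/2}$ with $\|C\|_{\rm op}\le1$, take $\Sigma^{(\ell)}=\Sigma+I_m/\ell$ and $R^{(\ell)}=\Gamma_\ell^{1/2}C(\Sigma^{(\ell)})^{1/2}$. If $\lambda_{\min}(\Gamma_\ell)\to\infty$, take $R^{(\ell)}=R$ and $\Sigma^{(\ell)}=\Sigma+I_m/\lambda_{\min}(\Gamma_\ell)$, and use $\|R\|_{\rm op}\le1$. In both cases (2) holds. $\square$

### A.2 The constraint cannot always be dropped

This example is not used in the proof of Theorem 1. Let $k=m=2$ and let $\varepsilon$ be a fair bit. Set $Y=-(G_1)_+$ if $\varepsilon=0$, and $Y=|G_2|$ if $\varepsilon=1$. Then $\mathbb E[G\mid Y]\ne0$, as [MZ26] requires.

*There is no fixed point for $\alpha\ge4$.* Given $\Gamma$, let $a=(I+\Gamma)^{-1}(1,0)^\top$. On $\{Y<0\}$, the variable $a^\top(G-N_\Gamma)=G_1-a^\top V_\Gamma$ is a function of $(V_\Gamma,Y)$. By symmetry, this event carries a quarter of its second moment. So
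$$a^\top\Lambda(\Gamma)a\ge\frac\alpha4\,a^\top(I+\Gamma)a>a^\top\Gamma a .$$

*A contraction exists.* For small $\sigma>0$, take
$$R=\mathrm{diag}\big(\tfrac14,\tfrac12\big),\qquad\Sigma=\mathrm{diag}\big(\tfrac1{4\alpha},\sigma^2\big),\qquad F(z,y)=\big((-y)_+,\;c\tanh(y_+)\tanh z_2\big).$$
The matrices $\mathbb E[\partial F/\partial G]$ and $\mathbb E[FF^\top]$ are diagonal, and both have first entry $1/4$. To match the second entries, define $c$ and then $\alpha$ by
$$c\,\mathbb E\big[\mathrm{sech}^2(G_2)\,\mathrm{sgn}(G_2)\tanh Z_2\big]=1,\qquad\alpha\sigma^2=\frac{c^2}2\,\mathbb E\big[\tanh^2(G_2)\tanh^2(Z_2)\big].$$
Then (3) holds. As $\sigma\to0$, $c$ has a finite positive limit and $\alpha\to\infty$. For small $\sigma$ we thus have $\alpha\ge4$, $Q\preceq I_2$, and (4) with $S=I_2$.

With the constraint dropped, the theorem would give $(\mathbf W_*^\top\hat{\mathbf W})_{22}\to1/2$. But reversing the sign of the second column of $\mathbf W_*$ leaves the data unchanged and reverses the sign of this entry. No estimator has that limit for both signals.

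## B Appendix for Section 3

### B.1 Proof of Proposition 1

We may take the samples for different $n$ to be independent. By the second Borel–Cantelli lemma, it then suffices to prove that the bound holds almost surely for all large $n$. All the i.i.d. variables below have moments of every order, so their empirical averages converge almost surely by the fourth-moment bound. We also use the standard fact that $\|\mathbf X\|_{\rm op}=O(\sqrt n)$ almost surely.

**Step 1: Coupling the scheme to the data.** Apply Gram–Schmidt in $L^2$ to the coordinates of $f_1,f_2,\dots$, in this order, skipping dependent ones. This gives orthonormal variables $\chi_j$ and, by (6), a representation
$$f_t=\sum_jc_{tj}\chi_j,\qquad N_t=\alpha^{-1/2}\sum_jc_{tj}\zeta_j .$$
The $\zeta_j$ are i.i.d. $\mathsf N(0,1)$, independent of $(G,Y,\omega)$, and $\chi_j$ is a function of $(G,Y,\omega,\zeta_{<j})$.

We construct vectors $\boldsymbol\zeta_j\in\mathbb R^n$, orthonormal vectors $\mathbf a_j\in\mathbb R^n$, and orthonormal vectors $\mathbf e_j\in\mathbb R^d$ orthogonal to $\mathbf W_*$. For a function $h$ of $(G,Y,\omega,\zeta)$, let $[h]$ be its row-wise evaluation at $(\mathbf X\mathbf W_*,\mathbf y,\boldsymbol\omega,\boldsymbol\zeta)$. Let $\boldsymbol\Pi_j$ project onto the orthogonal complement of $\mathbf a_{\le j}$, and $\mathbf P_j$ onto that of $(\mathbf W_*,\mathbf e_{\le j})$.

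We maintain the following property: given what has been revealed after $j$ steps, $\mathbf X\mathbf P_j$ has the law of $\boldsymbol\Pi_j\tilde{\mathbf X}\mathbf P_j$, with $\tilde{\mathbf X}$ a fresh standard Gaussian matrix. It holds for $j=0$, when $(\mathbf X\mathbf W_*,\mathbf y,\boldsymbol\omega)$ is revealed.

At step $j$ the vector $[\chi_j]$ is known. Let $\mathbf a_j$ be the unit vector along $\boldsymbol\Pi_{j-1}[\chi_j]$. If this vanishes, choose any unit vector in the range of $\boldsymbol\Pi_{j-1}$, as a function of what has been revealed. Reveal $\mathbf u_j=\mathbf P_{j-1}\mathbf X^\top\mathbf a_j\sim\mathsf N(0,\mathbf P_{j-1})$, and put $\mathbf e_j=\mathbf u_j/\|\mathbf u_j\|$. In the decomposition
$$\mathbf X\mathbf P_{j-1}=\mathbf a_j\mathbf u_j^\top+\boldsymbol\Pi_j\mathbf X\mathbf P_{j-1},$$
the two terms are conditionally independent. Therefore
$$\mathbf X\mathbf e_j=\|\mathbf u_j\|\,\mathbf a_j+\boldsymbol\Pi_j\mathbf X\mathbf e_j,$$
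where the last term is conditionally $\mathsf N(0,\boldsymbol\Pi_j)$ and independent of $\mathbf X\mathbf P_j=\boldsymbol\Pi_j\mathbf X\mathbf P_j$. Reveal this term, and add an independent $\mathsf N(0,I_n-\boldsymbol\Pi_j)$ vector to it to define $\boldsymbol\zeta_j$. The property is preserved.

Each $\boldsymbol\zeta_j$ is $\mathsf N(0,I_n)$ and independent of the past, so the rows are exactly i.i.d. copies of the scheme. The empirical Gram matrix of the $[\chi_j]$ tends to the identity, whence $\|\sqrt n\,\mathbf a_j-[\chi_j]\|_n\to0$. Also $\|\mathbf u_j\|^2/d\to1$, and $I_n-\boldsymbol\Pi_j$ has bounded rank. Thus
$$\big\|\mathbf X\mathbf e_j-[\zeta_j+\alpha^{-1/2}\chi_j]\big\|_n\to0.\tag{11}$$

**Step 2: The coupled scheme nearly solves (1).** Define a linear map by
$$\iota\Big(A^\top G+\sum_jc_j\zeta_j\Big)=\mathbf W_*A+\sum_j\mathbf e_jc_j^\top .$$
It satisfies $\iota(L)^\top\iota(L')=\mathbb E[LL'^\top]$ and $\iota(G)=\mathbf W_*$. Let $\mathsf Of=\mathsf Pf-r(f)^\top G$. By fact (ii), $\mathsf Of$ is a linear function of $\mathsf Pf$, so $\mathsf O$ is bounded in $L^2$. We claim that
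$$\big\|\mathbf X\iota(V_t)-[V_t+f_t/\alpha]\big\|_n\to0,\qquad\Big\|\frac1n\mathbf X^\top[f_t]-\iota(V_t+\mathsf Of_t)\Big\|\to0.\tag{12}$$
The first limit follows from (11) by linearity. For the second, the columns of $\mathbf X^\top[f_t]$ lie in the span of $\mathbf W_*$ and the $\mathbf e_j$, by construction. The coordinates in this basis satisfy
$$\frac1n(\mathbf X\mathbf W_*)^\top[f_t]\to\mathbb E[Gf_t^\top],\qquad\frac1n(\mathbf X\mathbf e_j)^\top[f_t]\to\mathbb E[\zeta_jf_t^\top]+\alpha^{-1/2}c_{tj}^\top .$$
These limits are the coordinates of $\iota(\mathsf Pf_t+N_t)=\iota(V_t+\mathsf Of_t)$.

**Step 3: Stability.** Run (1) with regular functions $F_t$, and put $\tilde f_t=F_t(Y,\omega,V_{<t})$. Stein's lemma in the variables $N_{<t}$ gives
$$\mathsf O\tilde f_t=\sum_{s<t}\bar K_{t,s}V_s,\qquad\bar K_{t,s}=\mathbb E\big[\partial_{v^s}F_t(Y,\omega,V_{<t})\big].\tag{13}$$
Let $\mathcal E_0=0$ and
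$$\mathcal E_t=\limsup_{n\to\infty}\sum_{s\le t}\Big(\|\mathbf W^s-\iota(V_s)\|+\|\mathbf V^s-[V_s]\|_n\Big).$$

If $g$ is continuous with at most linear growth, then for each $\kappa>0$ there is $L_\kappa$ such that
$$\|g(x')-g(x)\|\le L_\kappa\|x'-x\|+\kappa(1+\|x\|^2).$$
To see this, use uniform continuity when $x$ is bounded and $x'$ is close to $x$, and the growth bound otherwise. Apply this inequality row by row to $F_t$ and its gradient. It bounds the limsups of $\|\mathbf F^t-[\tilde f_t]\|_n$ and $\|K_{t,s}-\bar K_{t,s}\|$ by a quantity that tends to zero with $\mathcal E_{t-1}$.

Comparing (1) with (12) and (13), we obtain
$$\mathcal E_t\le C\,\|\tilde f_t-f_t\|_{L^2}+\rho_t(\mathcal E_{t-1}).$$
Here $C$ depends only on the scheme and $\alpha$. The nondecreasing function $\rho_t$ depends only on these and on $F_t$, and $\rho_t(e)\to0$ as $e\to0$.

Choose the $F_t$ backward in time. Given a tolerance $\eta_t$, first pick $F_t$ with $C\|\tilde f_t-f_t\|_{L^2}\le\eta_t/2$, and then $\eta_{t-1}>0$ with $\rho_t(\eta_{t-1})\le\eta_t/2$. This makes the final $\mathcal E_t$ as small as we wish.

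Then $\mathbf W$ is close to $\iota(V)$, which controls $\mathbf W^\top\mathbf W$ and $\mathbf W_*^\top\mathbf W$. By (12), $\mathbf X\mathbf W$ is close in $\|\cdot\|_n$ to $[V+f/\alpha]$. The rows of $(\mathbf y,[V+f/\alpha])$ are i.i.d., so their empirical law converges to $\mathrm{Law}(Y,V+f/\alpha)$. $\square$

### B.2 Proof of Lemma 3 for singular $\Sigma$

Invertibility of $\Sigma$ was used only to show $R_t\to R$. In general, let $K=\mathbb EJ$ and $K_t=\mathbb E[\partial_zF(V_{t-1},Y)]$, and replace $F(V_{t-1},Y)$ in (8) by
$$g_t=F(V_{t-1},Y)+(K_t-K)f_0 .$$
The matrix $K_t$ is well defined because $\Sigma_{t-1}\succeq\delta\Sigma^{(\ell)}\succ0$. It is bounded because $F$ is Lipschitz.

Suppose $(R_{t-1},\Sigma_{t-1})\to(R,\Sigma)$. By Stein's lemma,
$$K_t\Sigma_{t-1}=\mathbb E[F(V_{t-1},Y)N_{t-1}^\top]\to K\Sigma .$$
Hence $(K_t-K)\Sigma^{(\ell)}\to0$, so the added term tends to zero in $L^2$. Stein's lemma also identifies $K_t$ as the regression coefficient of $F(V_{t-1},Y)$ on $V_{t-1}$. Therefore, by (3),
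$$r(g_t)^\top=\mathbb E[F(V_{t-1},Y)G^\top]-K_tR_{t-1}^\top+(K_t-K)R^{(\ell)\top}\to\mathbb E[F(Z,Y)G^\top]-KR^\top=R^\top .$$
So $(R_t,\Sigma_t)\to(R,\Sigma)$. The limiting covariance recursion is the same as before, and the rest of the proof of Lemma 3 applies unchanged. $\square$
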